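# Completeness of Clause-Form Refinement by Disjunction

Claude

*Autonomous unpublished manuscript*

## Abstract

Laird's report *Inductive Inference by Refinement* defines an operator $\hat\rho$ on first-order clause-form sentences, without built-in equality. Its main theorem says that $\hat\rho$ is a complete downward refinement: from any sentence, every less general meaning can be reached. The proofs known to us all depend on the completeness of resolution.

We give a proof that does not. To reach the meaning of a weaker sentence $\psi$ from $\varphi$, it is enough to reach the clause form of $\varphi\vee\psi$, and this is done by adding literals and deleting clauses. It follows that the resolution rule can be dropped from $\hat\rho$ without losing completeness, and that refinement chains of polynomial length suffice.

Laird's argument also establishes a syntactic statement: if $\varphi$ logically implies $\psi$ and no clause of $\psi$ is a tautology, then $\psi$ itself can be reached, up to renaming of variables. We prove this too, by one direct construction of a model.

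---

A learner that finds its hypothesis too general must choose a weaker one. A *refinement* lists the small steps it may take, and the refinement is *complete* if no weaker meaning is out of reach. This property is what prevents a search by refinement from missing its target.

For first-order sentences in clause form, completeness has been treated as a fact about theorem proving: one finds a resolution proof of the weaker sentence and turns it into refinement steps. We shall see that no proof has to be found. The learner can attach the weaker sentence to its hypothesis as an alternative, and the result already has the required meaning.

## 1 Background

Shapiro ([Shapiro-81]) introduced refinement operators on clauses. Laird ([Laird-86]) extended them to whole sentences, allowing three kinds of step: deleting a clause, conjoining a resolvent, and conjoining a refinement of a clause. His Theorem 4.14, the subject of this report, states that the resulting operator is complete. His proof negates the target clause, introduces Skolem constants, and invokes the refutation completeness of resolution ([Robinson-65]). It then relabels the refutation tree and verifies three claims about the new labels.

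The shortest earlier route known to us goes through the *subsumption theorem*: every non-tautological clause implied by a set of clauses is subsumed by a clause derivable from that set by resolution ([Lee-67], [Kowalski-70], [Nienhuys-95]). Nienhuys-Cheng and de Wolf treat refinement of theories in this way ([Nienhuys-97], Chapter 17). The work then lies in the subsumption theorem. They prove it through the ground case, Herbrand's theorem, a lifting lemma and a Skolem substitution, or alternatively from refutation completeness.

We use none of these results. Our ingredients do have precedents:

- The decomposition of a substitution into elementary steps goes back to [Reynolds-70]. Lemma 3.4 is known (see [Nienhuys-97], Chapter 17), and we prove it only to be self-contained.
- The union of clauses with disjoint variables is their greatest specialization ([Nienhuys-96]). Definition 3.5 extends this to sentences by the distributive law.
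- The device of refining to the meet of the source and the target, instead of to the target, is used for description logics by Lehmann and Hitzler ([Lehmann-07]).
- The model in Section 4 comes from a Lindenbaum construction, which amounts to following one branch of a semantic tree ([Kowalski-69]). Bezem ([Bezem-90]) uses a maximality argument for ground resolution.

Our contribution is the observation that the meet device proves Laird's theorem outright, with the resolution rule unused. We have not found this in the literature. Section 2 gives an example, Section 3 proves the theorem, and Section 4 treats the syntactic statement.

## 2 Refining a Recursive Clause

Consider the clauses

$$\kappa:\ p(f(x))\leftarrow p(x),\qquad\qquad \lambda:\ p(f(f(y)))\leftarrow p(y).$$

The first implies the second. No instance of $\kappa$ is contained in $\lambda$, since $x$ would have to become both $y$ and $f(y)$. It therefore looks as if we must resolve $\kappa$ with itself.

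But consider instead

$$\kappa\vee\lambda:\quad p(f(x)),\ p(f(f(y)))\leftarrow p(x),\ p(y).$$

Because $x$ and $y$ are distinct, this clause says that either $\kappa$ holds for all $x$ or $\lambda$ holds for all $y$. The first alternative implies the second, so the clause is equivalent to $\lambda$. And it arises from $\kappa$ just by adding literals.

Notice that the construction did not depend on why $\kappa$ implies $\lambda$. The general proof is the same.

## 3 Completeness of the Refinement

### 3.1 Sentences and Refinements

Fix an effectively given, countable first-order language $\mathcal L$ with infinitely many variables. As in [Laird-86], there is no built-in equality. Constants count as function symbols of arity zero.

A *clause* is a finite set of literals, read as their universally quantified disjunction. A *sentence* is a finite set of clauses, read as their conjunction. Clauses that differ by a one-to-one renaming of variables are *variants* and are identified, so different clauses may always be given disjoint variables. We write $\varphi\models\psi$ if every structure satisfying $\varphi$ satisfies $\psi$.

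The next three definitions are Laird's.

**Definition 3.1** *The* meaning $h(\varphi)$ *of a sentence is the set of ground clauses of $\mathcal L$ that it implies. A* downward refinement *is a recursively enumerable relation $\rho$ on sentences such that $\psi\in\rho(\varphi)$ implies $h(\psi)\subseteq h(\varphi)$. It is* complete *if, whenever $h(\psi)\subseteq h(\varphi)$, there is a $\chi\in\rho^*(\varphi)$ with $h(\chi)=h(\psi)$. Here $\rho^*$ is the reflexive-transitive closure of $\rho$.*

This restates Definitions 3.17 and 3.19 of [Laird-86], where "finitely axiomatizable" and "recursively enumerable" are used interchangeably.

**Definition 3.2** *The set $\rho_c(\kappa)$ consists of the clauses obtained from the clause $\kappa$ in one of three ways. The $y_i$ are distinct new variables, and $k\ge0$.*

- $\rho_c(1)$: Replace one variable of $\kappa$, everywhere, by another variable of $\kappa$.
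- $\rho_c(2)$: Replace one variable of $\kappa$, everywhere, by a term $f(y_1,\dots,y_k)$.
- $\rho_c(3)$: Add a literal $p(y_1,\dots,y_k)$ or ${\sim}p(y_1,\dots,y_k)$.

**Definition 3.3** *The set $\hat\rho(\varphi)$ consists of the sentences obtained from the sentence $\varphi$ in one of three ways.*

- $\hat\rho(1)$: Delete a clause.
- $\hat\rho(2)$: Conjoin a most-general resolvent of two clauses of $\varphi$, possibly two copies of the same clause.
- $\hat\rho(3)$: Conjoin a member of $\rho_c(\kappa)$, for some $\kappa\in\varphi$.

### 3.2 Refining Clauses

**Lemma 3.4** *If $\kappa\theta\subseteq\lambda$ for some substitution $\theta$, then $\lambda\in\rho_c^*(\kappa)$.*

*Proof:* For each literal of $\lambda$ missing from $\kappa\theta$, use $\rho_c(3)$ to add a literal with the same predicate and sign. Let $\theta$ send the new variables to the arguments of the missing literal. We may thus assume that $\kappa\theta=\lambda$.

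We use induction on the total number $n$ of occurrences of function symbols in the terms $x\theta$, as $x$ ranges over the variables of $\kappa$.

If $n>0$, some $x\theta$ has the form $f(t_1,\dots,t_k)$. Use $\rho_c(2)$ to replace $x$ by $f(y_1,\dots,y_k)$, and set $y_i\theta=t_i$. The new clause is still mapped onto $\lambda$, and $n$ has dropped by one.

If $n=0$, then $\theta$ sends variables to variables. Use $\rho_c(1)$ to merge variables with the same image until $\theta$ is one-to-one. The clause is then a variant of $\lambda$. □

### 3.3 Refining Sentences

**Definition 3.5** *For sentences $\varphi$ and $\psi$, written with disjoint variables, let*

$$\varphi\sqcup\psi=\{\kappa\cup\lambda \mid \kappa\in\varphi,\ \lambda\in\psi\}.$$

**Theorem 3.6** (Laird's Theorem 4.14) *$\hat\rho$ is a complete downward refinement for the clause-form sentences of $\mathcal L$.*

*Proof:* The three rules are effective. Each yields a logical consequence of the sentence to which it is applied, since a clause implies its instances and its supersets, and two clauses imply their resolvents. So $\hat\rho$ is a downward refinement.

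Suppose $h(\psi)\subseteq h(\varphi)$, and let $\chi=\varphi\sqcup\psi$.

*The sentence $\chi$ is reachable from $\varphi$.* Each clause of $\chi$ contains a clause of $\varphi$. By Lemma 3.4 it can be conjoined by a sequence of $\hat\rho(3)$ steps. Do this for every clause of $\chi$, and then delete all other clauses by $\hat\rho(1)$.

*The sentence $\chi$ has the meaning of $\psi$.* Clauses $\kappa\in\varphi$ and $\lambda\in\psi$ share no variables, so a structure falsifies $\kappa\cup\lambda$ iff it falsifies both $\kappa$ and $\lambda$. Hence it falsifies $\chi$ iff it falsifies both $\varphi$ and $\psi$. In other words,

$$\text{the models of }\chi\text{ are the models of }\varphi\text{ together with the models of }\psi.\tag{1}$$

A ground clause therefore follows from $\chi$ iff it follows from both $\varphi$ and $\psi$. So

$$h(\chi)=h(\varphi)\cap h(\psi)=h(\psi).\qquad\square$$

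This is the whole proof of Laird's theorem. Since (1) concerns arbitrary structures, it also covers the other natural readings of "less general". If $\varphi\models\psi$, then $\chi$ is logically equivalent to $\psi$. If every Herbrand model of $\varphi$ satisfies $\psi$, then $\chi$ and $\psi$ have the same Herbrand models.

**Corollary 3.7** *The refinement remains complete when $\hat\rho(2)$ is removed. If $h(\psi)\subseteq h(\varphi)$, a sentence with the meaning of $\psi$ is reached from $\varphi$ in at most $r(2s+1)$ steps. Here $r$ is the number of clauses of $\varphi$, and $s$ is the number of occurrences of predicate, function and variable symbols in $\psi$.*

*Proof:* The chain above never uses $\hat\rho(2)$. In building $\kappa\cup\lambda$ from $\kappa$, with $\theta$ the identity on $\kappa$, Lemma 3.4 takes at most one step for each symbol occurrence in $\lambda$. These are a $\rho_c(3)$ step for a predicate, a $\rho_c(2)$ step for a function symbol, and a $\rho_c(1)$ step for a variable. So at most $rs$ clauses are conjoined, and at most $r+rs$ are deleted. □

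The sentence reached may have $r$ times as many clauses as $\psi$, and it need not be Horn even when $\varphi$ and $\psi$ are. Laird's theorem imposes neither restriction.

## 4 Reaching a Given Sentence

### 4.1 The Syntactic Statement

Completeness asks only for some sentence with the right meaning. Laird's argument goes further and reaches a prescribed logical consequence, once its tautological clauses have been discarded. Here resolution is really needed. However, $\hat\rho$ may instantiate and enlarge clauses at any time, so we can argue directly on clauses with variables.

**Theorem 4.1** *If $\varphi\models\psi$ and no clause of $\psi$ contains both an atom and its negation, then $\psi\in\hat\rho^*(\varphi)$.*

*Proof:* Let $K$ be the closure of the set $\varphi$ under $\rho_c$ and most-general resolvents. Any finitely many members of $K$ can be conjoined to $\varphi$ by following their derivations, after which the other clauses can be deleted. So it suffices to show that $\psi\subseteq K$. We use two properties of $K$.

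(a) *If $\kappa\in K$ and $\kappa\theta\subseteq\lambda$, then $\lambda\in K$.* This is Lemma 3.4.

(b) *If $\kappa\cup\{\alpha\}$ and $\kappa\cup\{{\sim}\alpha\}$ are in $K$, where $\alpha$ is an atom not occurring in $\kappa$, then $\kappa\in K$.* Rename the second clause apart, as $\kappa'\cup\{{\sim}\alpha'\}$. Undoing the renaming on the variables of $\alpha'$ is a most general unifier of $\alpha$ and $\alpha'$. Undoing the rest of the renaming maps the resulting resolvent into $\kappa$. Now apply (a).

Suppose that some $\lambda_0\in\psi$ is not in $K$. List as $\alpha_1,\alpha_2,\dots$ all the atoms of $\mathcal L$, *with or without variables*, that do not occur in $\lambda_0$. By (b), we can successively choose $\lambda_n$ to be $\lambda_{n-1}\cup\{\alpha_n\}$ or $\lambda_{n-1}\cup\{{\sim}\alpha_n\}$ in such a way that $\lambda_n\notin K$. Since $\lambda_0$ has no complementary pair, the union $F$ of the $\lambda_n$ contains exactly one of $\alpha$ and ${\sim}\alpha$ for every atom $\alpha$.

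Let $M$ be the structure whose elements are all the terms of $\mathcal L$, variables included. Each function symbol $f$ sends $t_1,\dots,t_k$ to the term $f(t_1,\dots,t_k)$, and $p$ holds of $t_1,\dots,t_k$ iff ${\sim}p(t_1,\dots,t_k)\in F$. An assignment in $M$ is just a substitution $\theta$, and it falsifies a clause $\kappa$ iff $\kappa\theta\subseteq F$.

The identity assignment falsifies $\lambda_0$. Since $\varphi\models\lambda_0$, some $\kappa\in\varphi$ is falsified by some $\theta$. The finite set $\kappa\theta$ lies in $F$, and hence in some $\lambda_n$. By (a), $\lambda_n\in K$, a contradiction. □

### 4.2 Comparison with Laird's Approach

Laird obtains Theorem 3.6 by way of Theorem 4.1. The following examples show how the two statements differ, and that the hypotheses of Theorem 4.1 cannot be dropped.

**Example 4.2** Let $\varphi=\{p\vee q,\ p\vee{\sim}q\}$ and $\psi=\{p\}$. Without resolution, every clause obtained from $\varphi$ contains $q$ or ${\sim}q$. So Theorem 4.1 needs $\hat\rho(2)$, although Theorem 3.6 does not.

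Next let $\varphi=\{p\}$. Every clause reachable from $\varphi$ contains the literal $p$, since a resolvent upon $p$ inherits it from the parent supplying ${\sim}p$. So the tautology $q\vee{\sim}q$ is not reachable. △

**Example 4.3** Let $\mathcal L$ have just one constant $c$ and one unary predicate $p$. The sentences $\varphi=\{p(c)\}$ and $\psi=\{p(x)\}$ imply the same ground clauses of $\mathcal L$. But $\varphi\not\models\psi$, so $\psi\notin\hat\rho^*(\varphi)$. Thus the hypothesis $\varphi\models\psi$ in Theorem 4.1 cannot in general be replaced by $h(\psi)\subseteq h(\varphi)$. △

Laird's proof starts by passing from $h(\psi)\subseteq h(\varphi)$ to the provability of $\varphi\to\psi$. This step is valid when $\mathcal L$ has infinitely many constants, since unused constants can then stand in for the variables of $\psi$. Example 4.3 shows that it fails in general. Our proof of Theorem 3.6 makes no such step, so it establishes his theorem for languages with finitely many constants as well.

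Theorem 4.1 is not new as a statement. It is what Laird's tree construction proves, and it also follows from the subsumption theorem and Lemma 3.4. The subsumption theorem says in addition that all resolution steps can be made to come first. Refinement has no use for that ordering, which is why our proof needs no lifting lemma. Taking the variables themselves as elements of the model removes the Skolem constants and Herbrand's theorem.

In summary, the completeness of $\hat\rho$ rests on an elementary lemma about substitutions and on the distributive law. Resolution enters only when the syntax of the target is prescribed, and then a single term model suffices.
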